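# Sharp Complexity and Weak Convergence of the Reversible Jump Algorithm in Non-Orthogonal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion limit of Gagnon, Bédard and Desgagné for the reversible jump algorithm describes variable selection with orthogonal covariates. We determine what happens when orthogonality fails. For nested regressions with about $n$ covariates, $\sqrt n$ competing models, $m$ observations and a Gaussian design, the relaxation time is of exact order $n+n^4/(m-n)^2$. The orthogonal limit survives when $m\gg n^{3/2}$. When $m\ll n^{3/2}$, we prove that the model indicator converges to a Langevin diffusion on a longer time scale. Its speed is determined by the least Sobolev energy of an equivariant estimator in a change-point experiment. The speed does not depend on the birth proposal, and it is proportional to the probability of attempting a *parameter update*. Consequently, the $0.234$ rule remains optimal, whereas the known rule for dividing the effort between updates and model switches fails. This occurs even for designs whose Gram matrix tends to the identity and whose acceptance rates are asymptotically those of an orthogonal design.

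## 1. Introduction

Scaling limits are a main source of tuning rules for Markov chain Monte Carlo methods. Roberts et al. (1997) showed that a random walk Metropolis (RWM) chain on an $n$-dimensional product target approaches a diffusion on the time scale $n$. This diffusion is fastest when $23.4\%$ of the proposals are accepted.

The reversible jump (RJ) algorithm of Green (1995) also moves between models, so its user must decide how often to attempt a switch. Gagnon, Bédard and Desgagné (2019), hereafter GBD, gave an answer through a diffusion limit for nested models. Their target has about $n$ parameters and is spread over about $\sqrt n$ models. The model indicator moves on the time scale $n$, at a speed proportional to the rate of accepted switches. They deduce that updates should be attempted with probability at most $0.415$, and less often when the birth proposal is poor. They expect this rule to be robust.

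The essential assumption of GBD is that the parameters shared by two models have the same distribution in both. In regression, this amounts to orthogonality. Its failure is the main difficulty in designing RJ algorithms (Brooks et al., 2003), and later theory does not quantify the cost in high dimension.

The scaling limits of Gagnon and Doucet (2021) concern ideal samplers, whose switches behave as if all parameters were redrawn exactly. Roberts and Rosenthal (2014) make a similar idealisation for simulated tempering. Gagnon (2021) lets the sample size grow with the models fixed. Decomposition bounds (Madras and Randall, 2002; Qin, 2024) apply without idealisation, but in the present setting they give order $n^2$ for every design, including orthogonal ones. Jiao et al. (2026) study the relation between switching rates and efficiency, mostly for two models.

In this paper, we analyse the algorithm of GBD on non-orthogonal regressions. We obtain its relaxation time up to constants, and its weak limit on each side of a sharp threshold. To our knowledge, this is the first high-dimensional limit for an RJ algorithm whose shared parameters change distribution and are not redrawn at each switch.

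The mechanism is the following. Each added covariate displaces the shared coefficients in a new direction. The current coefficients therefore carry a record of which covariates are present, and recovering the model from that record is a change-point problem. Switches leave the record unchanged, so they only move the indicator within the uncertainty of this problem. Further progress requires the parameter updates to rewrite the record.

The proof uses convergence of Dirichlet forms, which Zanella et al. (2017) introduced in optimal scaling. It also uses correctors and two-scale compactness from homogenisation (Kipnis and Varadhan, 1986; Allaire, 1992). The idea that fast switching leaves a dynamics on a mixture is familiar from tempering (Martinsson et al., 2019).

Section 2 defines the context. Section 3 presents the results and the tuning rules, and Section 4 discusses their scope. The proofs are in Sections 6 to 8.

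## 2. Sampling Context

Let $N:=\lfloor\sqrt n\rfloor$. Consider a normal linear regression with unit error variance, a response $y\in\mathbb R^m$ and an $m\times(n+N)$ design $X$. The first $n$ covariates are mandatory. Model $k\in\{0,\dots,N\}$ also contains the first $k$ optional covariates. Its parameter is $\beta^k=(x,u_1,\dots,u_k)$, with $x\in\mathbb R^n$. Write the Cholesky factorisation as
$$
Q:=X^TX=R^TR,\qquad R=\begin{pmatrix}R_0&B\\0&R_1\end{pmatrix},\qquad (z_0,z_1,\dots,z_N):=R^{-T}X^Ty ,
$$
where $R_0$ is $n\times n$ and $z_0\in\mathbb R^n$. The numbers $z_1,\dots,z_N$ are the sequential $z$-scores of the optional covariates.

Let $R^{(k)}$ be the leading block of $R$ of size $n+k$. With a flat prior, the posterior $\pi_k$ of Model $k$ is the law under which
$$
W^k:=(z_0,z_1,\dots,z_k)-R^{(k)}\beta^k
$$
is standard normal. Zellner's prior only rescales $Q$ and $z$. The target is
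$$
\Pi(k,d\beta^k)=p_k\,\pi_k(d\beta^k),\qquad p_k\propto\rho(k/N),
$$
where $\rho$ is a smooth positive density on $[0,1]$. Thus, as in GBD, the law of the indicator $K$ is prescribed and has width of order $\sqrt n$.

Fix $\ell>0$ and positive probabilities $\tau,\tau_+,\tau_-$ summing to one. From Model $k$, the algorithm attempts one of three moves.

1. With probability $\tau$, it makes an RWM update with proposal $\mathcal N(\beta^k,\sigma^2I)$, where $\sigma^2=\ell^2/(n+k)$.
2. With probability $\tau_+$, it appends $u_{k+1}\sim q_{k+1}(\cdot\mid\beta^k)$ and accepts with probability $1\wedge\varrho_{k+1}$.
3. With probability $\tau_-$, it removes $u_k$ and accepts with probability $\alpha_k:=1\wedge\varrho_k^{-1}$.

Here
$$
\varrho_k:=\frac{\tau_-\,p_k\,\pi_k(\beta^k)}{\tau_+\,p_{k-1}\,\pi_{k-1}(\beta^{k-1})\,q_k(u_k\mid\beta^{k-1})}.
$$
Moves leaving $\{0,\dots,N\}$ are rejected. The resulting kernel $P$ is $\Pi$-reversible, and the chain starts from $\Pi$.

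The departure from orthogonality is measured by $A:=BR_1^{-1}$, whose columns are denoted by $a_1,\dots,a_N$. The eigenvalues of $A^TA$ are the values $c^2/(1-c^2)$, where $c$ ranges over the canonical correlations between the mandatory and optional covariates. Put $S:=R_0R_0^T$.

Let $h_n\ge0$ either equal a constant $h>0$ or tend to $h:=0$. Define
$$
M:=1\ \text{ if }h>0,\qquad M:=\min(N,\lceil1/h_n\rceil)\ \text{ if }h=0 .
$$
It will turn out that about $M$ models are compatible with a given $x$. We assume the following, with $\|\cdot\|$ the operator norm.

**(A1)** The spectrum of $Q$ stays in a compact subset of $(0,\infty)$, and $\operatorname{tr}(Q)/n\to\Upsilon$.

**(A2)** There are scalars $c_n$ and a probability measure $\nu$ with compact support in $(0,\infty)$ such that, for each integer $p\ge0$,
$$
\Big\|A^TS^pA-h_n\!\int\! s^p\,\nu(ds)\,I\Big\|=o(h_n),\qquad \|R_1^TR_1-c_nI\|=o(\sqrt{h_n}).
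$$

**(A3)** For some $v>0$, $\ \max_{0<l-k\le M}\big|\sum_{k<j\le l}(z_j^2-v)\big|=o(M)$.

**(A4)** For some constant $C_q$, $\ f_k\le C_q\,q_k$, where $f_k$ is the marginal density of $u_k$ under $\pi_k$.

Assumption (A4) is the condition of GBD on the birth proposal. Assumption (A3) holds when $z_j^2\equiv v$, which corresponds to their identically distributed parameters. An orthogonal design has $h_n=0$. The principal non-orthogonal example is the following.

**Proposition 1.** *Let $X$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $n/(m-n)\to h\in[0,\infty)$. Almost surely, (A1) and (A2) hold with $\Upsilon=1$ and $h_n\sim n/(m-n)$. The measure $\nu$ is the Marchenko–Pastur law, which is $\delta_1$ when $h=0$.*

*Suppose also that $m/(n\log n)\to\infty$. Let $y$ be drawn from the full model, with any mandatory coefficients and i.i.d. $\mathcal N(0,v-1)$ optional coefficients, where $v\ge1$. Then (A3) holds almost surely.*

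*Proof.* See Section 8. ∎

## 3. Complexity and Optimal Implementation

### 3.1. Relaxation Time and Weak Convergence

The relaxation time is the inverse of the right spectral gap of $P$.

**Theorem 1.** *Under (A1)–(A4), the relaxation time and the integrated autocorrelation time of $K$ are both bounded above and below by positive multiples of*
$$
n+n^2h_n^2 .
$$

*Proof.* See Section 6.2. ∎

For Gaussian designs, this order is $n+n^4/(m-n)^2$. It goes from $n^2$ when $m$ is proportional to $n$ down to $n$ when $m\ge n^{3/2}$.

To state the weak limit, we define a change-point experiment. If $h=0$, let $\Theta=\mathbb R$ and let $\lambda$ be Lebesgue measure. If $h>0$, let $\Theta=h\mathbb Z$ and let $\lambda$ give mass $h$ to each point. Set $\mathcal H:=L^2(\lambda\otimes\nu)$, with variables $(t,s)$. Let $\mathcal H_0$ be the span of the functions $\mathbf 1_{(a,b]}(t)s^p$ with $a,b\in\Theta$ and $p\ge0$ an integer. For $\theta\in\Theta$, put
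$$
\chi_\theta:=\mathbf 1_{\{t\le\theta\}},\qquad \mathsf C_\theta e:=e+h\,\chi_\theta\int e(t,s')\,\nu(ds').
$$
Under $\mathsf P_\theta$, the observation $\xi=(\xi(e))_{e\in\mathcal H_0}$ is Gaussian with
$$
\mathsf E_\theta\,\xi(e)=\sqrt v\int e\chi_\theta\,d\lambda\,d\nu,\qquad \operatorname{Cov}_\theta(\xi(e),\xi(e'))=\langle e,\mathsf C_\theta e'\rangle .
$$
When $h=0$ and $\nu=\delta_1$, this is the classical problem of a step signal in white noise (Ibragimov and Has'minskii, 1981).

The laws $\mathsf P_\theta$ are equivalent. The density $\mathsf L_\theta:=d\mathsf P_\theta/d\mathsf P_0$ is a smooth positive function of finitely many $\xi(e)$. The shift $(T_\theta\xi)(e):=\xi(e(\cdot-\theta,\cdot))$ maps $\mathsf P_\theta$ to $\mathsf P_0$.

A *cylinder function* is $\psi=f(\xi(e_1),\dots,\xi(e_d))$, where $f$ and all its derivatives are bounded. Its gradient is $\nabla\psi:=\sum_i\partial_if\,e_i$. Let $\mathbb D$ be the Gaussian Sobolev space obtained by completion in the norm $(\mathsf E_0[\psi^2+\|\nabla\psi\|^2])^{1/2}$. Call $\Psi\in\mathbb D$ *equivariant* if $\Psi=\Psi\circ T_\theta+\theta$ almost surely, for each $\theta\in\Theta$. Define
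$$
\mathcal I(\Psi):=\mathsf E_0\langle\nabla\Psi,s\nabla\Psi\rangle,\qquad D:=\inf\{\mathcal I(\Psi):\Psi\text{ equivariant}\}. \tag{1}
$$
The constant $D$ depends only on $(h,\nu,v)$, and hence on no feature of the algorithm.

**Proposition 2.** *In the setting of Theorem 2(b) below, $0<D<\infty$. If $h=0$ and $\nu=\delta_1$, then $D=D_*/v^2$ for a universal constant $D_*$ satisfying*
$$
16\,\zeta(3)\le D_*\le32\,\zeta(3),
$$
*where $\zeta$ is the Riemann zeta function.*

*Proof.* See Section 8. ∎

Let $\Phi$ be the standard normal distribution function, and put $\kappa:=2\ell^2\Phi(-\ell\sqrt\Upsilon/2)$. The following is our main result.

**Theorem 2.** *Assume (A1)–(A4). In each of the two cases below, $\{K(\lfloor t\,t_n\rfloor)/N:t\ge0\}$ converges weakly, in the Skorokhod topology, to the stationary diffusion*
$$
dZ(t)=\gamma\,(\log\rho)'(Z(t))\,dt+\sqrt{2\gamma}\,d\mathsf B(t),
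$$
*reflected at $0$ and $1$, where $\mathsf B$ is a Wiener process.*

*(a) If $\sqrt n\,h_n\to0$ and $\tau_+\ge2C_q\tau_-$, then $t_n=n$ and $\gamma=\tau_-$.*

*(b) If $\sqrt n\,h_n\to\infty$, then*
$$
t_n=n^2h_n^2\qquad\text{and}\qquad\gamma=\frac{\tau\kappa D}{2}.
$$

*Proof.* See Sections 6.3 and 6.4. ∎

GBD take $\tau_+=2C_q\tau_-$, and part (a) gives their speed. For Gaussian designs, the two cases are $m\gg n^{3/2}$ and $m\ll n^{3/2}$. In particular, take the data of Proposition 1 with $n\log n\ll m\ll n^{3/2}$. The time scale is then $n^4/m^2$, and $\gamma=\tau\ell^2\Phi(-\ell/2)D_*/v^2$.

**Remark 1.** Suppose that part of the probability $1-\tau$ is given to any further $\Pi$-reversible move that leaves $x$ unchanged. An exact draw of $K$ and all optional coefficients given $x$ is one example. The finite-dimensional limits in (b) remain the same. Indeed, such a move only increases the Dirichlet form in the lower bound of Section 6.3, and the matching upper bound uses functions of $x$ alone.

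### 3.2. Optimisation

**Corollary 1.** *In case (b), the speed $\gamma$ has the following properties.*

1. *It is maximal at $\ell\approx2.38/\sqrt\Upsilon$, where the limiting acceptance rate of updates is approximately $0.234$.*
2. *It depends neither on the birth proposals nor on $\tau_+/\tau_-$.*
3. *It is proportional to $\tau\in(0,1)$.*

*Proof.* The proof of Lemma 4 shows that the acceptance rate tends to $2\Phi(-\ell\sqrt\Upsilon/2)$. The maximisation of $\kappa$ is Corollary 1.2 of Roberts et al. (1997). The other claims follow from (1). ∎

To explore the *models* quickly, one should therefore spend nearly all iterations on *parameter updates*. The limit in $n$ is taken first, so $\tau$ must stay below one.

GBD recommend $\tau=0.415$ for their best birth proposal and $\tau=0.194$ for their poorest. In case (b), these choices lose factors of about $2.4$ and $5.2$ relative to the supremum over $\tau$. Lowering $\tau$ to compensate for a poor birth proposal slows the chain further.

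## 4. Practical Considerations

### 4.1. Acceptance Rates as a Diagnostic

When $h=0$, the proof of Lemma 1 gives
$$
\varrho_k=\frac{\tau_-f_k}{\tau_+q_k}\,(1+o_P(1))
$$
under $\pi_k$. All acceptance rates are then asymptotically those of the orthogonal problem.

For example, a Gaussian design with $m=n^{5/4}$ satisfies $\|Q-I\|\to0$. Its sampler is nevertheless slower than the orthogonal one by a factor of order $\sqrt n$. No rule based on the limiting acceptance rates can distinguish the two.

The quantity that does distinguish them is $\operatorname{tr}(A^TA)\sim\sqrt n\,h_n$, which can be computed from the design before sampling. When it is large, Theorem 1 shows that orthogonalising the covariates gains a factor of order $(\operatorname{tr}A^TA)^2$.

### 4.2. Scope

The Gaussian posterior serves as a test case, like the product targets of optimal scaling theory. For general data, a smooth law for $K$ requires prior model weights that offset the Bayes factors, as when a chain is run to estimate these factors.

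When $h>0$, (A3) forces $z_j^2\to v$. Responses drawn from the model are covered when $m\gg n\log n$. In the critical window $h_n\asymp n^{-1/2}$, Theorem 1 gives the order $n$, but we do not identify a limit.

## 5. Conclusion

The orthogonal theory of the RJ algorithm holds up to a sharp level of collinearity. Beyond that level, the model indicator still has a diffusion limit, but on a longer time scale and with a speed set by the parameter updates. The $0.234$ rule then governs model exploration as well, while the birth proposal has no effect at leading order. The critical limit and the exact value of $D_*$ remain open.

## 6. Proofs of Theorems 1 and 2

The lemmas used here are stated and proved in Section 7. The constants $c,C>0$ do not depend on $n$, which is taken large. Note that $p_k\asymp1/N$.

### 6.1. Dirichlet Form and Notation

A function $F$ on the state space is a family $(F_k(\beta^k))_k$. Write $\mathbb E_k$ for expectation under $\pi_k$, and set $\bar F_k:=\mathbb E_kF_k$ and $F_k^\circ:=F_k-\bar F_k$. The norms $\|\cdot\|_p$ are taken under $\Pi$.

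For $k\le l$, regard $\beta^k$ as the initial segment of $\beta^l$. Then $F_k$ is also a random variable under $\pi_l$. Let $L_{k,l}(\beta^k)$ be the density, with respect to $\pi_k$, of the law of $\beta^k$ under $\pi_l$.

Let $\mathcal E_k$ be the Dirichlet form of the RWM kernel of Model $k$. The Dirichlet form of $P$ is
$$
\mathcal E(F)=\tau\sum_kp_k\mathcal E_k(F)+\tau_-\sum_{k\ge1}p_kJ_k(F),\qquad J_k(F):=\mathbb E_k[\alpha_k(F_k-F_{k-1})^2]. \tag{2}
$$

We use Theorem 1 of Andrieu et al. (2024). If the Hessian of the negative log-density on $\mathbb R^d$ lies between $\lambda_-I$ and $\lambda_+I$, the RWM gap is at least $10^{-4}\lambda_-\sigma^2e^{-2\lambda_+d\sigma^2}$. Hence
$$
\operatorname{Var}_kF\le Cn\,\mathcal E_k(F). \tag{3}
$$

Set $Y:=z_0-R_0x$, which no model switch changes. In Model $k$, write $W^k=(W_0,w_1,\dots,w_k)$ with $W_0\in\mathbb R^n$, and pad $u$ with zeros. Then
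$$
Y=W_0+Bu=W_0+\sum_{j\le k}(z_j-w_j)a_j. \tag{4}
$$
So under $\pi_k$, the vector $Y$ has a normal density $\varpi_k$ with mean and covariance
$$
\mu_k=\sum_{j\le k}z_ja_j,\qquad \Sigma_k=I+\sum_{j\le k}a_ja_j^T .
$$
Gradients of functions of $Y$ are taken with respect to $Y$. Put $U_k:=\nabla\log\varpi_k$.

Under $\Pi$, let $\hat K:=\mathbb E[K\mid Y]$, and let $K'$ be a conditionally independent copy of $K$ given $Y$. For smooth functions $G_k(Y)$, differentiating the posterior weights gives
$$
\nabla\,\mathbb E[G_K\mid Y]=\mathbb E[\nabla G_K\mid Y]+\tfrac12\mathbb E[(G_K-G_{K'})(U_K-U_{K'})\mid Y]. \tag{5}
$$

Finally, for $e\in\mathcal H_0$, which is a polynomial in $s$, define
$$
\iota_ke:=v^{-1/2}\sum_{j=1}^Nz_j\,e\big((j-k)h_n,S\big)\,a_j,\qquad \xi^k(e):=\langle\iota_ke,Y-\mu_k\rangle+\mathsf E_0\,\xi(e).
$$
Lemma 3 shows that $\xi^k$ converges to the observation of the change-point experiment.

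### 6.2. Proof of Theorem 1

We have $n+n^2h_n^2\asymp nN^2/M^2$.

*Upper bound.* For $0<l-k\le M$, Lemma 1 gives
$$
(\bar F_l-\bar F_k)^2\le C\Big(\operatorname{Var}_kF+\operatorname{Var}_lF+M\sum_{k<j\le l}J_j(F)\Big). \tag{6}
$$
Now take arbitrary $k$ and $l$. Descend from $k$ in steps of $M$ to its residue modulo $M$, step to the residue of $l$, and ascend to $l$. This takes at most $3N/M$ steps. By the Cauchy–Schwarz inequality,
$$
(\bar F_l-\bar F_k)^2\le\frac{CN}M\Big(\sum_{j\equiv k\text{ or }l\ (\mathrm{mod}\ M)}\operatorname{Var}_jF+M\sum_jJ_j(F)\Big).
$$
Average this with weights $p_kp_l$. Each residue class has probability at most $C/M$, so (2) and (3) give
$$
\operatorname{Var}(\bar F_K)\le C\big(nN^2/M^2+N^2\big)\,\mathcal E(F).
$$
The within-model variance is at most $Cn\,\mathcal E(F)$ by (3). This bounds the relaxation time. The integrated autocorrelation time is at most twice the relaxation time.

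*Lower bound.* The integrated autocorrelation time of $K$ equals
$$
2\sup_F\frac{\operatorname{Cov}(K,F)^2}{\operatorname{Var}(K)\,\mathcal E(F)}-1 .
$$
The choice $F=K$ gives at least $cN^2$. This suffices when $M>\varepsilon N$, for any fixed $\varepsilon>0$.

When $M\le\varepsilon N$, take $F=\hat K$. Lemma 2 gives $\operatorname{Cov}(K,\hat K)\ge\operatorname{Var}K-CM^2\ge cN^2$ if $\varepsilon$ is small. Switches do not change $\hat K$, so Lemmas 2 and 4(a) give $\mathcal E(\hat K)\le CM^2/n$. The bound $cnN^2/M^2$ follows. ∎

### 6.3. Convergence of the Dirichlet Forms

We prove two statements about sequences $F=F^n$. Write $\mathcal E_\infty(g):=\gamma\int_0^1g'^2\rho$.

**(I)** Suppose that, along a subsequence, $\|F\|_2^2+t_n\mathcal E(F)$ is bounded and $r\mapsto\bar F_{\lfloor Nr\rfloor}$ converges weakly to $g$ in $L^2(0,1)$. Then $g\in H^1(0,1)$ and $\liminf t_n\mathcal E(F)\ge\mathcal E_\infty(g)$.

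**(II)** For each $g\in H^1(0,1)$, there is a sequence with $\|F-g(K/N)\|_2\to0$ and $\limsup t_n\mathcal E(F)\le\mathcal E_\infty(g)$.

By density and a diagonal argument, it suffices to prove (II), up to an arbitrarily small error in the energy, for smooth $g$ whose derivative has compact support in $(0,1)$.

**Case (a).** By Lemma 1(c), $L_{k,l}\to1$ and $1/\alpha_k\to1$ in every $L^p(\pi_k)$, uniformly in $k\le l$. Thus $F=g(K/N)$ proves (II).

For (I), use the identity
$$
\bar F_l-\bar F_k=\sum_{k<j\le l}\mathbb E_j[L_{j,l}(F_j-F_{j-1})]+\mathbb E_k[(L_{k,l}-1)F_k].
$$
Since $\mathbb E_j[L_{j,l}^2/\alpha_j]\to1$, it yields
$$
|\bar F_l-\bar F_k|\le(1+o(1))\Big((l-k)\sum_{k<j\le l}J_j(F)\Big)^{1/2}+o(1)(\mathbb E_kF_k^2)^{1/2}.
$$
Take $l=k+\lfloor\varepsilon N\rfloor$, square, and average over $k$. Weak lower semicontinuity gives
$$
\tau_-\int_0^{1-\varepsilon}\Big(\frac{g(r+\varepsilon)-g(r)}\varepsilon\Big)^2\rho(r)\,dr\le(1+C\varepsilon)\liminf n\,\mathcal E(F).
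$$
Letting $\varepsilon\to0$ proves (I).

**Case (b), proof of (I).** Put $G:=Nh_nF$, so that $n\mathcal E(G)\sim t_n\mathcal E(F)$. Pass to a subsequence that attains the lower limit and along which $N^{-1}\sum_kn\mathcal E_k(G)\delta_{k/N}$ converges to a measure $\mathfrak m$. By (2), the lower limit is at least $\tau\int\rho\,d\mathfrak m$.

For every smooth probability density $\omega$ with compact support in $(0,1)$, Lemma 5 and (1) give
$$
\int\omega\,d\mathfrak m\ge\frac{\kappa D}2\Big(\int\omega'g\Big)^2 .
$$
Take for $\omega$ a mollifier of radius $\varepsilon$ centred at $r$. The mollified objects then satisfy $\mathfrak m_\varepsilon(r)\ge(\kappa D/2)\,g_\varepsilon'(r)^2$ on $(\varepsilon,1-\varepsilon)$. Integrate against $\rho$ and let $\varepsilon\to0$. Since $D>0$, this proves (I).

**Case (b), proof of (II).** Fix $\varepsilon>0$. Lemma 6 provides cylinder functions $\phi_i$ that converge in $\mathbb D$, are bounded in $L^4(\mathsf P_0)$, and satisfy $\lim_i\mathcal I(\phi_i)\le D+\varepsilon$. For each $\theta$, their defects $d_{i,\theta}:=\theta+\phi_i\circ T_\theta-\phi_i$ satisfy
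$$
|d_{i,\theta}|+\|\nabla d_{i,\theta}\|\to0\quad\text{in }\mathsf P_0\text{-probability}. \tag{7}
$$
For fixed $i$, define
$$
G_k(Y):=Nh_n\,g(k/N)+g'(k/N)\,\phi_i(\xi^k),\qquad \hat G:=\mathbb E[G_K\mid Y],\qquad F:=\frac{\hat G}{Nh_n}.
$$
The conditional expectation makes $F$ a function of $Y$, so switches contribute nothing to $\mathcal E(F)$.

By Lemmas 2 and 3,
$$
\limsup_n\|G_K-G_{K'}\|_4\le C,\quad\text{uniformly in }i. \tag{8}
$$
In particular, $\|F-g(K/N)\|_2\to0$.

Lemma 4(b) and Taylor's formula give
$$
\sum_kp_k\,n\mathcal E_k(G)\to\frac\kappa2\,\mathcal I(\phi_i)\int g'^2\rho .
$$
By Lemma 4(a) and the triangle inequality for Dirichlet forms, it remains to show that
$$
\lim_i\limsup_n\|\nabla\hat G-\nabla G_K\|_2=0. \tag{9}
$$
By (5), this norm is at most $\|V_1\|_2+\|V_2\|_2$, where
$$
V_1:=|\nabla G_K-\nabla G_{K'}|,\qquad V_2:=|G_K-G_{K'}|\,|U_K-U_{K'}| .
$$

Suppose that $k/N\to r\in(0,1)$ and $(l-k)h_n\to\theta$. By Lemma 3, under $\pi_k$,
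$$
|G_l-G_k|+|\nabla G_l-\nabla G_k|\ \Rightarrow\ |g'(r)|\big(|d_{i,\theta}|+\|\nabla d_{i,\theta}\|\big).
$$
Apply inequality (12) of Lemma 2 to the minimum of the left side and $1$. Dominated convergence gives
$$
\limsup_n\mathbb E\big[1\wedge(|G_K-G_{K'}|+V_1)\big]\le C\int_\Theta e^{-c|\theta|}\,\Big(\mathsf E_0\big[1\wedge(|d_{i,\theta}|+\|\nabla d_{i,\theta}\|)\big]\Big)^{1/8}\lambda(d\theta).
$$
By (7), the right side vanishes as $i\to\infty$. Lemma 2 bounds $U_K-U_{K'}$ in every $L^p$. Hence $V_1$ and $V_2$ tend to zero in probability in the iterated limit.

We finish with uniform integrability. By (8), $V_2$ is bounded in $L^3$. The variables $|\nabla G_K|$ and $|\nabla G_{K'}|$ have the same law, and Lemma 3 gives
$$
\limsup_n\mathbb E\big[|\nabla G_K|^2;\,|\nabla G_K|>b\big]\le C\,\mathsf E_0\big[\|\nabla\phi_i\|^2;\,\|\nabla\phi_i\|\ge cb\big].
$$
The right side vanishes as $b\to\infty$, uniformly in $i$, because $(\phi_i)$ converges in $\mathbb D$. This proves (9), and therefore (II).

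### 6.4. Finite-Dimensional Distributions and Tightness

Let $\mathcal L$ be the generator of $Z$, which is associated with the form $\mathcal E_\infty$ on $H^1(0,1)\subset L^2(\rho)$. Put $\mathcal R:=(I-\mathcal L)^{-1}$ and $\mathcal R_n:=(I+t_n(I-P))^{-1}$.

For continuous $f$, the function $\mathcal R_n[f(K/N)]$ minimises
$$
\mathcal J_n(F):=\|F\|_2^2+t_n\mathcal E(F)-2\,\mathbb E[F\,f(K/N)],
$$
and $\mathcal Rf$ minimises the corresponding functional $\mathcal J$ on $H^1(0,1)$. Statement (I) and Jensen's inequality give $\liminf\min\mathcal J_n\ge\min\mathcal J$.

Let $F$ be the sequence given by (II) for $g=\mathcal Rf$. Then
$$
\|F-\mathcal R_n[f(K/N)]\|_2^2\le\mathcal J_n(F)-\min\mathcal J_n\to0 .
$$
Thus $\mathcal R_n[f(K/N)]-(\mathcal Rf)(K/N)\to0$ in $L^2$. By iteration, the same holds for polynomials in the resolvents.

Fix $t>0$. By the spectral theorem, $P^{\lfloor tt_n\rfloor}\mathcal R_n-\varphi(\mathcal R_n)\to0$ in operator norm, where $\varphi(b)=be^{-t(1/b-1)}$ is continuous on $[0,1]$. Approximate $\varphi$ by polynomials, and use the density of $\mathcal R\,C[0,1]$ in $L^2(\rho)$. For every continuous $f$, we obtain
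$$
\big\|P^{\lfloor tt_n\rfloor}[f(K/N)]-(e^{t\mathcal L}f)(K/N)\big\|_2\to0 .
$$
The Markov property and induction give the convergence of the finite-dimensional distributions.

For tightness, we use the forward–backward martingale method (Lyons and Zheng, 1988; Naor et al., 2006). For a stationary reversible chain $(\mathsf X_i)$ and $p\ge2$,
$$
\mathbb E\max_{i\le j}|F(\mathsf X_i)-F(\mathsf X_0)|^p\le C_p\,j^{p/2}\,\mathbb E|F(\mathsf X_1)-F(\mathsf X_0)|^p. \tag{10}
$$
Indeed, $m_i:=F(\mathsf X_i)-PF(\mathsf X_{i-1})$ and $m_i^*:=F(\mathsf X_{i-1})-PF(\mathsf X_i)$ are forward and backward martingale differences, and
$$
2\big(F(\mathsf X_j)-F(\mathsf X_0)\big)=\sum_{i\le j}(m_i-m_i^*)+(F-PF)(\mathsf X_j)-(F-PF)(\mathsf X_0).
$$
Burkholder's inequality bounds the sums. The maximum of the $p$th powers of the remaining terms is at most their sum.

In case (a), apply (10) with $F=K/N$ and $p=4$. Kolmogorov's criterion gives tightness.

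In case (b), Lemmas 2 and 4(a) bound the fourth moment of one increment of $\hat K/N$ by $Cn^{-2}(M/N)^4\le Ct_n^{-2}$. So the rescaled process $\hat K/N$ is tight, with continuous limits.

Now let $F:=(|K-\hat K|/N-\varepsilon)_+$. Lemma 2 gives $\Pi(F>0)\le C_\varepsilon(M/N)^4$. An increment of $F$ vanishes unless $F>0$ at one of its two ends. Since $t_n\le CN^4/M^2$,
$$
t_n\mathcal E(F)\le C\Big(\frac{t_n}{N^2}\,\Pi(F>0)+\Pi(F>0)^{1/2}\Big)\le C_\varepsilon(M/N)^2\to0 .
$$
By (10) with $p=2$, the difference $(K-\hat K)/N$ tends to zero in probability, uniformly on compact intervals of rescaled time. This completes the proof of Theorem 2. ∎

## 7. Results Used in the Proofs of the Theorems

**Lemma 1.** *Fix $t>0$. The following statements hold uniformly over $0<l-k\le tM$.*

*(a) The variables $L_{k,l}$ and $O_{k,l}:=M^{-1}\sum_{k<j\le l}L_{j,l}/\alpha_j$ are bounded in $\pi_l$-probability.*

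*(b) For each $F$, there is $\Xi\ge0$ with $(F_l-F_k)^2\le M\,O_{k,l}\,\Xi$ and $\mathbb E_l\Xi=\sum_{k<j\le l}J_j(F)$. Moreover, (6) holds.*

*(c) In case (a) of Theorem 2, $L_{k,l}\to1$ in $L^p(\pi_k)$ and $1/\alpha_l\to1$ in $L^p(\pi_l)$, for every $p<\infty$.*

*Proof.* Split the optional indices after $k$. This gives blocks $A=(A_1,A_2)$ and $B=(B_1,B_2)$, and blocks $R_{11},R_{12},R_{22}$ of $R_1$. The matrix $R_{11}^TR_{12}$ is an off-diagonal block of $R_1^TR_1$, so $\|R_{12}\|=o(\sqrt{h_n})$. Since $B_2=A_1R_{12}+A_2R_{22}$,
$$
A^k:=\begin{pmatrix}B_2\\R_{12}\end{pmatrix}R_{22}^{-1}=\begin{pmatrix}A_2\\0\end{pmatrix}+o(\sqrt{h_n})
$$
in operator norm. Denote its columns by $a_j^k$, for $j>k$. In Model $l$, the calculation behind (4) gives
$$
W^k=W^l_{1:n+k}+\sum_{k<j\le l}(z_j-w_j)a_j^k. \tag{11}
$$
Thus $L_{k,l}$ is the density of $\mathcal N(b,I+E)$ with respect to $\mathcal N(0,I)$, evaluated at $W^k$. Here $b=\sum_{k<j\le l}z_ja_j^k$ and $E=\sum_{k<j\le l}a_j^k(a_j^k)^T$. By (A2) and (A3),
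$$
|b|^2\le CMh_n,\qquad\|E\|_{\mathrm{HS}}^2\le CMh_n^2 .
$$

Next, (A4) gives
$$
\frac1{\alpha_j}\le1\vee\frac{C_q\tau_-p_j}{\tau_+p_{j-1}}\Lambda_j,\qquad\Lambda_j:=\frac{\pi_j(\beta^j)}{\pi_{j-1}(\beta^{j-1})f_j(u_j)} .
$$
By (11), in the coordinates of Model $j$,
$$
\log\Lambda_j=(z_j-w_j)\langle a_j^{j-1},W^j_{1:n+j-1}\rangle+\tfrac12(z_j-w_j)^2|a_j^{j-1}|^2 .
$$

Suppose that $h=0$. Then $h_n\max_j(1+z_j^2)\to0$, so $\Lambda_j\to1$ in every $L^p(\pi_j)$. Also $\|E\|_{\mathrm{HS}}\to0$, and Gaussian integration gives
$$
\log\mathbb E_kL_{k,l}^p\le C_p(|b|^2+\|E\|_{\mathrm{HS}}^2).
$$
Hence $\mathbb E_lL_{k,l}=\mathbb E_kL_{k,l}^2$ and $\mathbb E_l[L_{j,l}/\alpha_j]=\mathbb E_j[L_{j,l}^2/\alpha_j]$ are bounded, which proves (a). Part (c) also follows, because in that case $Mh_n\to0$ and $C_q\tau_-/\tau_+\le1/2$.

Suppose that $h>0$. Then $l-k$ and the $z_j$ are bounded. Each of $\log L_{j,l}$ and $\log\Lambda_j$ is a quadratic polynomial, with bounded coefficients, in boundedly many Gaussian variables. These variables have bounded means and variances under $\pi_l$, which proves (a).

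For (b), take $\Xi:=\sum_{k<j\le l}\alpha_j(F_j-F_{j-1})^2/L_{j,l}$ and apply the Cauchy–Schwarz inequality. Under $\pi_l$, the variables $(F_l^\circ)^2$ and $(F_k^\circ)^2/L_{k,l}$ have means $\operatorname{Var}_lF$ and $\operatorname{Var}_kF$.

By Markov's inequality and (a), there is an event of positive probability on which these two variables and $\Xi$ are at most ten times their means, while $L_{k,l}$ and $O_{k,l}$ are at most $C$. Evaluating
$$
\bar F_l-\bar F_k=-F_l^\circ+(F_l-F_k)+F_k^\circ
$$
on this event gives (6). ∎

**Lemma 2.** *Suppose that $Nh_n\ge1$. For non-negative functions $H_{k,l}(Y)$,*
$$
\mathbb E\,H_{K,K'}\le\frac C{NM}\sum_{k,l}e^{-c|k-l|/M}\,(\mathbb E_kH_{k,l}^8)^{1/8}. \tag{12}
$$
*The variables $(K-K')/M$, $U_K-U_{K'}$, $(K-\hat K)/M$ and $\nabla\hat K/M$ are bounded in $L^p$ for every $p<\infty$.*

*Proof.* Let $\bar\varpi:=\sum_jp_j\varpi_j$. Let $\Gamma_k$ be the average of $\varpi_k/\varpi_j$ over a set of $M$ consecutive indices $j$ containing $k$. Jensen's inequality gives $\varpi_k/\bar\varpi\le C(N/M)\Gamma_k$.

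We have $\mathbb E_k\Gamma_k^2\le C$. If $h>0$, this holds because $\Gamma_k=1$. If $h=0$, it holds because the means involved differ by $O(1)$ and the covariances by $o(1)$ in Hilbert–Schmidt norm.

The joint density of $(K,K',Y)$ satisfies
$$
\frac{p_kp_l\varpi_k\varpi_l}{\bar\varpi}\le\frac C{NM}\sqrt{\Gamma_k\Gamma_l}\,\sqrt{\varpi_k\varpi_l}.
$$
Apply Hölder's inequality for the measure $\sqrt{\varpi_k\varpi_l}\,dY$, with exponents $4,4,2$, and then the Cauchy–Schwarz inequality. This gives
$$
\int H_{k,l}\sqrt{\Gamma_k\Gamma_l\varpi_k\varpi_l}\le(\mathbb E_kH_{k,l}^8)^{1/8}\Big(\int\sqrt{\varpi_k\varpi_l}\Big)^{1/4}(\mathbb E_k\Gamma_k^2\,\mathbb E_l\Gamma_l^2)^{1/4}.
$$
The Gaussian affinity $\int\sqrt{\varpi_k\varpi_l}$ is at most $e^{-c|\mu_k-\mu_l|^2}$. By (A2) and (A3), $|\mu_k-\mu_l|^2\ge c\lfloor|k-l|/M\rfloor$. This proves (12).

Finally,
$$
U_k-U_l=(\Sigma_l^{-1}-\Sigma_k^{-1})(Y-\mu_k)-\Sigma_l^{-1}(\mu_l-\mu_k).
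$$
Its norm in $L^p(\pi_k)$ is at most
$$
C_p\big(\|\Sigma_l-\Sigma_k\|_{\mathrm{HS}}+|\mu_l-\mu_k|\big)\le C_p(1+|k-l|/M)^{1/2}.
$$
The first two moment bounds now follow from (12). The other two follow from Jensen's inequality and (5). ∎

**Lemma 3.** *Suppose that $Nh_n\to\infty$, $k/N\to r\in(0,1)$ and $(l-k)h_n\to\theta\in\Theta$. For $e,e'\in\mathcal H_0$, we have $S\iota_ke=\iota_k(se)$ and*
$$
\langle\iota_ke,\iota_ke'\rangle\to\langle e,e'\rangle,\qquad\Sigma_k\iota_ke-\iota_k\mathsf C_0e\to0,\qquad\iota_le-\iota_k[e(\cdot-\theta,\cdot)]\to0. \tag{13}
$$
*Under $\pi_k$, the Gaussian process $\xi^k$ converges to $\mathsf P_0$ in finite-dimensional distributions, and $\xi^l(e)-(T_\theta\xi^k)(e)\to0$ in probability.*

*If $\theta>0$, then also $L_{k,l}-\mathsf L_\theta(\xi^k)\to0$ in $\pi_k$-probability. In that case, both convergences in probability hold under $\pi_l$ as well.*

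Since the sequences are arbitrary, these limits are uniform over $k/N$ in compact subsets of $(0,1)$.

*Proof.* For $e=\mathbf 1_{(a,b]}s^p$, we have $\iota_ke=S^pA\tilde z$, where $\tilde z_j=v^{-1/2}z_j\mathbf 1_{(a,b]}((j-k)h_n)$. Assumption (A3) gives $h_n|\tilde z|^2\to b-a$. Assumption (A2) then gives, for each $p'$,
$$
A^TS^{p'}A\tilde z=h_n\Big(\int s^{p'}d\nu\Big)\tilde z+o(\sqrt{h_n}). \tag{14}
$$
These two facts, together with $\Sigma_k=I+A_1A_1^T$, imply (13). They also imply
$$
\mu_l-\mu_k-\sqrt v\,\iota_k(\chi_\theta-\chi_0)\to0 .
$$
The claims about $\xi^k$ and $\xi^l$ follow by computing means and covariances.

We turn to the likelihood ratio. Since $\|A_1^TA_2\|=o(h_n)$, (4) allows us to replace $W_0$ by $Y-\mu_k$ in the inner products below.

If $h=0$, the proof of Lemma 1 gives $\|E\|_{\mathrm{HS}}\to0$ and $b=(\mu_l-\mu_k,0)+o(1)$. Therefore
$$
\log L_{k,l}=\langle b,W^k\rangle-\tfrac12|b|^2+o_P(1)=\sqrt v\,\xi^k(\mathbf 1_{(0,\theta]})-\tfrac12v\theta+o_P(1),
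$$
as required.

If $h>0$, let $\eta_j\sim\mathcal N(z_j,1)$ be independent, for $k<j\le l$. By (11),
$$
L_{k,l}=\mathbb E_\eta\exp\Big(\sum_j\eta_j\langle a_j^k,W^k\rangle-\tfrac12\Big|\sum_j\eta_ja_j^k\Big|^2\Big).
$$
The Gram matrix of these $\theta/h$ vectors tends to $hI$, and $|z_j|\to\sqrt v$. After absorbing the signs of the $z_j$, we get, with $\eta\sim\mathcal N(\sqrt v,1)$,
$$
L_{k,l}=\prod_{t\in\Theta\cap(0,\theta]}\mathbb E_\eta\exp\big(\eta\,\xi^k(\mathbf 1_{\{t\}})-h\eta^2/2\big)+o_P(1).
$$
The product is $\mathsf L_\theta(\xi^k)$.

By Lemma 1(a), events determined by $\beta^k$ whose $\pi_k$-probability vanishes also have vanishing $\pi_l$-probability. This proves the last claim. ∎

**Lemma 4.** *Let $\Delta$ denote the increment over one RWM step started from $\pi_k$.*

*(a) For every smooth $F(Y)$ and $p\ge1$, $\ \mathbb E_k|\Delta F|^p\le C_p\,n^{-p/2}\,\mathbb E_k|\nabla F|^p$.*

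*(b) In the setting of Lemma 3, the following limits hold in $L^2(\pi_k)$:*
$$
n\,\mathbb E[\Delta\xi^k(e)\mid\beta^k]+\frac\kappa2\langle\iota_k(se),W_0\rangle\to0,\qquad n\,\mathbb E[\Delta\xi^k(e)\,\Delta\xi^k(e')\mid\beta^k]\to\kappa\langle e,se'\rangle .
$$
*Moreover, $\mathbb E[|\Delta\xi^k(e)|^p\mid\beta^k]\le Cn^{-p/2}$ for fixed $e$ and $p$.*

*Proof.* Write the proposal as $\beta+\sigma\epsilon$, with $\epsilon$ standard normal. An accepted move has weight $\pi_k(\beta)\wedge\pi_k(\beta+\sigma\epsilon)$. By log-concavity, this is at most $\pi_k(\beta+t\sigma\epsilon)$ for every $t\in[0,1]$. Express $\Delta F$ as an integral along the segment, apply Jensen's inequality, and change variables. This proves (a).

For (b), abbreviate $R^{(k)}$ to $R$. The logarithm of the acceptance ratio is
$$
\Lambda=\sigma\langle W^k,R\epsilon\rangle-\tfrac12\sigma^2|R\epsilon|^2 .
$$
The proposed increment of $\xi^k(e)$ is $\sigma\langle b,\epsilon\rangle$, where $b=-(R_0^T\iota_ke,0)$. This vector is bounded, which gives the moment bound. Note that $Rb=-(\iota_k(se),0)$.

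In probability, $\sigma^2|R^TW^k|^2$ and $\sigma^2|R\epsilon|^2$ tend to $\ell^2\Upsilon$, and $\sigma\langle W^k,Rb\rangle\to0$. Conditionally on $\beta^k$, the variable $\Lambda$ is therefore asymptotically $\mathcal N(-\ell^2\Upsilon/2,\ell^2\Upsilon)$. It is also asymptotically independent of $\langle b,\epsilon\rangle$ and of its analogue $\langle b',\epsilon\rangle$ for $e'$.

The conditional acceptance probability thus tends to $\kappa/\ell^2$. Since $\langle b,b'\rangle\to\langle e,se'\rangle$, the second limit follows.

For the first limit, Gaussian integration by parts in $\epsilon$ gives
$$
n\,\mathbb E[\Delta\xi^k(e)\mid\beta^k]=n\sigma^2\,\mathbb E\big[\langle W^k-\sigma R\epsilon,Rb\rangle\,e^\Lambda\mathbf 1_{\{\Lambda<0\}}\mid\beta^k\big],
$$
and $\mathbb E[e^\Lambda\mathbf 1_{\{\Lambda<0\}}\mid\beta^k]\to\Phi(-\ell\sqrt\Upsilon/2)$ in probability. All the variables involved are bounded in $L^4$, so both limits hold in $L^2$. ∎

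We shall use three standard facts of Gaussian analysis (Nualart, 2006, Chapter 1). Write $\xi^\circ:=\xi-\mathsf E_0\xi$.

- The gradient is closable, and its adjoint satisfies $\nabla^*(\psi e)=\psi\,\xi^\circ(\mathsf C_0^{-1}e)-\langle\nabla\psi,e\rangle$.
- A function $\Psi\in L^2(\mathsf P_0)$ belongs to $\mathbb D$ if $V\mapsto\mathsf E_0[\Psi\,\nabla^*V]$ is bounded, for the norm of $L^2(\mathsf P_0;\mathcal H)$, on finite sums $V=\sum\psi_ie_i$. Here the $\psi_i$ are cylinder functions and the $e_i$ range over a dense subspace.
- The Poincaré inequality gives $\operatorname{Var}_{\mathsf P_0}\Psi\le C\,\mathcal I(\Psi)$. One may take $C=1$ when $h=0$ and $\nu=\delta_1$.

The next lemma is the central step. It shows that every function of low energy behaves locally like a multiple of an equivariant estimator.

**Lemma 5.** *Suppose that $Nh_n\to\infty$, that $n\mathcal E(G)$ is bounded, and that $r\mapsto\bar G_{\lfloor Nr\rfloor}/(Nh_n)$ converges weakly to $g$ in $L^2(0,1)$. Let $\omega$ be a smooth probability density with compact support in $(0,1)$. Write*
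$$
\operatorname{Av}b_k:=N^{-1}\sum_k\omega(k/N)\,b_k,\qquad c_\omega:=-\int\omega'g .
$$
*Then there is $\Psi\in\mathbb D$ such that $\Psi=\Psi\circ T_\theta+c_\omega\theta$ almost surely for each $\theta$, and*
$$
\frac\kappa2\,\mathcal I(\Psi)\le\liminf\operatorname{Av}n\mathcal E_k(G).
$$
*If $\operatorname{Av}\mathbb E_k(G_k^\circ)^4$ is bounded, then $\Psi\in L^4(\mathsf P_0)$.*

*Proof.* Work along a subsequence that attains the lower limit, which we call $\mathfrak e$.

*Step 1: the limit $\Psi$.* By (3), $\operatorname{Av}\mathbb E_k(G_k^\circ)^2\le C$. Let $\psi$ be a continuous function of finitely many $\xi(e)$, with polynomial growth. Lemma 3 gives
$$
\limsup\big|\operatorname{Av}\mathbb E_k[G_k^\circ\psi(\xi^k)]\big|\le C\|\psi\|_{L^2(\mathsf P_0)}.
$$
By separability and the Riesz theorem, there are a further subsequence and $\Psi\in L^2(\mathsf P_0)$ such that, for all such $\psi$,
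$$
\operatorname{Av}\mathbb E_k[G_k^\circ\psi(\xi^k)]\to\mathsf E_0[\Psi\psi]. \tag{15}
$$
Under the fourth-moment condition, the same bound holds with $L^{4/3}$ in place of $L^2$. Hence $\Psi\in L^4$.

*Step 2: equivariance.* Fix $\theta>0$ in $\Theta$, and set $l=k+\lfloor\theta/h_n\rfloor$. The variable $\Xi$ of Lemma 1(b) satisfies
$$
\operatorname{Av}M\,\mathbb E_l\Xi\le CM^2\mathcal E(G)\le CM^2/n\to0 .
$$
This is where the threshold $\sqrt n\,h_n\to\infty$ enters. With Lemma 1(a), it gives
$$
\operatorname{Av}\pi_l(|G_l-G_k|>\varepsilon)\to0\quad\text{for every }\varepsilon>0. \tag{16}
$$

Let $H:=\psi(\xi^k)\eta(L_{k,l})$, where $\psi$ is a cylinder function and $\eta\in C_c[0,\infty)$. Consider the decomposition
$$
(G_l-G_k)H=G_l^\circ H+(\bar G_l-\bar G_k)H-G_k^\circ H .
$$
Each term has a bounded second moment under $\operatorname{Av}\mathbb E_l$. For the second term, this follows from (6). For the third, it follows from the boundedness of $H^2L_{k,l}$. By (16), the mean of the left side therefore tends to zero.

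We now compute the limits of the three means, writing $\mathsf H:=\psi\,\eta(\mathsf L_\theta)$.

- Under $\pi_l$, Lemma 3 allows us to replace $H$ by $\mathsf H(T_{-\theta}\xi^l)$. Also, $\omega(l/N)-\omega(k/N)\to0$ uniformly. By (15), the first mean tends to $\mathsf E_\theta[(\Psi\circ T_\theta)\mathsf H]$.
- Summation by parts gives $\operatorname{Av}(\bar G_l-\bar G_k)\to c_\omega\theta$. So the second mean tends to $c_\omega\theta\,\mathsf E_\theta\mathsf H$.
- The third mean is $\operatorname{Av}\mathbb E_k[G_k^\circ HL_{k,l}]$, which tends to $\mathsf E_\theta[\Psi\mathsf H]$.

Hence $\mathsf E_\theta[(\Psi\circ T_\theta+c_\omega\theta-\Psi)\mathsf H]=0$ for all $\psi$ and $\eta$. This proves the identity for $\theta>0$. Composing with $T_{-\theta}$ proves it for negative shifts.

*Step 3: averaging over the optional coefficients.* The drift in Lemma 4 involves $W_0$, which depends on $u$. We claim that, for cylinder $\psi$ and $e\in\mathcal H_0$,
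$$
\operatorname{Av}\mathbb E_k\big[G_k^\circ\,\psi(\xi^k)\langle\iota_ke,W_0\rangle\big]\to\mathsf E_0\big[\Psi\,\psi\,\xi^\circ(\mathsf C_0^{-1}e)\big]. \tag{17}
$$
By (4), $\mathbb E_k[W_0\mid x]=\Sigma_k^{-1}(Y-\mu_k)$. If $W_0$ is replaced by this conditional mean, (17) follows from (13) and (15), since $\mathsf C_0^{-1}$ preserves $\mathcal H_0$. It remains to show that there is no contribution from
$$
\delta:=\langle\iota_ke,W_0-\mathbb E_k[W_0\mid x]\rangle=-\langle B^T\iota_ke,\,u-\mathbb E_k[u\mid x]\rangle .
$$

Set $k':=k-\lfloor\theta/h_n\rfloor$, with $\theta$ so large that $\iota_ke$ involves only indices $j>k'$. By (14), the first $k'$ coordinates of $A^T\iota_ke$ form a vector of norm $o(1)$. The same holds for $B^T\iota_ke=R_1^TA^T\iota_ke$, because $R_1^T$ is lower triangular.

Given $x$, the precision matrix of $(u_1,\dots,u_k)$ is a leading block of
$$
R_1^T(I+A^TA)R_1=c_n(1+h_n)I+o(1).
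$$
The conditional covariance of $\delta$ with $(u_1,\dots,u_{k'})$ therefore has norm $o(1)$. Thus $\mathbb E_k[\delta\mid\beta^{k'}]\to0$ in $L^2$.

Clip $G_k^\circ$ to $[-b,b]$. By (16) for the pair $(k',k)$, the clipped variable is asymptotically equal, in $L^2$ of $\operatorname{Av}\mathbb E_k$, to the clipping of $G_{k'}-\bar G_k$. The latter is a function of $\beta^{k'}$, as is $\psi(\xi^k)$. So the clipped contribution of $\delta$ vanishes.

By Hölder's and Chebyshev's inequalities, the clipping error is at most $Cb^{-1/2}$. Letting $b\to\infty$ proves (17).

*Step 4: the energy.* Take $V=\sum_i\psi_ie_i$, with cylinder functions $\psi_i$ and $e_i\in\mathcal H_0$. For one RWM step, define
$$
\Omega:=\sum_i\Big(\psi_i(\xi^k)+\tfrac12\Delta\psi_i(\xi^k)\Big)\Delta\xi^k(e_i).
$$
This variable changes sign when the step is reversed. By reversibility, $2\,\mathbb E_k[G_k^\circ\Omega]=-\mathbb E_k[\Omega\,\Delta G_k]$. Hence
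$$
2\,\big|\operatorname{Av}n\,\mathbb E_k[G_k^\circ\Omega]\big|\le\big(2\operatorname{Av}n\mathcal E_k(G)\big)^{1/2}\big(\operatorname{Av}n\,\mathbb E_k\Omega^2\big)^{1/2}.
$$
Lemma 4(b) and Taylor's formula give $n\,\mathbb E_k\Omega^2\to\kappa\,\mathsf E_0\langle V,sV\rangle$ and
$$
n\,\mathbb E[\Omega\mid\beta^k]=\frac\kappa2\sum_i\Big(\langle\nabla\psi_i(\xi^k),se_i\rangle-\psi_i(\xi^k)\langle\iota_k(se_i),W_0\rangle\Big)+o_{L^2}(1).
$$
Passing to the limit with (15) and (17), we obtain
$$
\big|\mathsf E_0[\Psi\,\nabla^*(sV)]\big|^2\le\frac{2\mathfrak e}\kappa\,\mathsf E_0\langle V,sV\rangle .
$$
Multiplication by $s$ is bounded and invertible on $\mathcal H$. Therefore $\Psi\in\mathbb D$ and $\mathcal I(\Psi)\le2\mathfrak e/\kappa$. ∎

**Lemma 6.** *Suppose that $Nh_n\to\infty$. Then $D<\infty$. For each $\varepsilon>0$, there are cylinder functions $\phi_i$ that converge in $\mathbb D$, are bounded in $L^4(\mathsf P_0)$, satisfy (7), and have $\lim_i\mathcal I(\phi_i)\le D+\varepsilon$.*

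*Proof.* By Lemmas 2 and 4(a), the function $G=h_n\hat K$ satisfies all the conditions of Lemma 5, with $g(r)=r$. Thus there is an equivariant $\Psi_0\in\mathbb D\cap L^4$, and $D<\infty$.

Let $\Psi$ be equivariant with $\mathcal I(\Psi)<D+\varepsilon$. The difference $\Psi-\Psi_0$ is shift invariant. Clipping it to $[-b,b]$ and adding back $\Psi_0$ gives equivariant functions in $L^4$, which converge to $\Psi$ in $\mathbb D$ as $b\to\infty$. We may therefore assume that $\Psi\in L^4$.

Choose cylinder functions $\phi_i\to\Psi$ in $\mathbb D$. After smooth truncation at slowly increasing levels, they are bounded in $L^4$.

Fix $\theta$. Let $\eta$ be a smooth, compactly supported function of the finitely many coordinates on which $\mathsf L_\theta$ depends. On its support, $\mathsf P_0\le C\,\mathsf P_\theta$. The sequence $\phi_i\circ T_\theta$ is Cauchy in the Sobolev norm of $\mathsf P_\theta$, so $\eta\,d_{i,\theta}$ is Cauchy in $\mathbb D$.

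By equivariance, $\eta\,d_{i,\theta}\to0$ in $L^2$. By closability, it tends to zero in $\mathbb D$. Taking $\eta=1$ on arbitrarily large balls proves (7). ∎

## 8. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the following consequence of the Hanson–Wright inequality and a net argument (Vershynin, 2018, Chapters 4 and 6). Let $\mathsf G$ be a $d\times N$ standard Gaussian matrix with $N\le d$, and let $H$ be a fixed symmetric matrix. With probability at least $1-2e^{-N}$,
$$
\|\mathsf G^TH\mathsf G-\operatorname{tr}(H)I\|\le C\|H\|\sqrt{dN}.
$$

Assumption (A1), with $\Upsilon=1$, follows from the usual bounds on the extreme singular values of a Gaussian matrix. The Marchenko–Pastur theorem gives $n^{-1}\operatorname{tr}S^p\to\int s^pd\nu$.

Condition on the mandatory covariates. By rotational invariance, $\sqrt m\,B$ is a standard Gaussian matrix, and $mR_1^TR_1$ is Wishart with $m-n$ degrees of freedom. The Borel–Cantelli lemma gives, almost surely,
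$$
B^TS^pB=\frac nm\Big(\int s^pd\nu\;I+o(1)\Big),\qquad R_1^TR_1=\Big(1-\frac nm\Big)I+O\Big(\sqrt{N/m}\Big).
$$
Since $A=BR_1^{-1}$ and $N=o(n)$, (A2) follows.

Under the additional conditions, $(z_1,\dots,z_N)$ is centred Gaussian given $X$, with covariance $I+(v-1)R_1R_1^T=vI+o(1)$. For fixed $\varepsilon>0$, each sum in (A3) exceeds $\varepsilon M$ in absolute value with probability at most $2e^{-c_\varepsilon M}$. There are at most $n$ such sums, and $M/\log n\to\infty$. A union bound and the Borel–Cantelli lemma prove (A3). ∎

*Proof of Proposition 2.* Finiteness is part of Lemma 6.

Let $\Psi$ be equivariant. Its mean under $\mathsf P_\theta$ exceeds its mean under $\mathsf P_0$ by $\theta$, and its variance is the same. Hence
$$
\theta^2\,\mathsf E_0[1\wedge\mathsf L_\theta]\le4\operatorname{Var}_{\mathsf P_0}\Psi\le C\,\mathcal I(\Psi).
$$
Taking any $\theta\ne0$ gives $D>0$.

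Now let $h=0$ and $\nu=\delta_1$. The change of variable $t\mapsto vt$ reduces the experiment to $v=1$ and multiplies estimators by $v$. So $D=D_*/v^2$, and we may take $v=1$. Under $\mathsf P_0$, we then have $\mathsf L_\theta=\exp(\mathsf B(\theta)-|\theta|/2)$ for a two-sided Wiener process $\mathsf B$.

Put $\mathsf K:=\int\mathsf L_\theta\,d\theta$. The Pitman estimator $\Psi_P:=\mathsf K^{-1}\int\theta\,\mathsf L_\theta\,d\theta$ is equivariant. Rubin and Song (1995) proved that $\mathsf E_0\Psi_P^2=16\zeta(3)$.

We recall why $\Psi_P$ is orthogonal to every shift-invariant $\delta\in L^2$. For bounded $\delta$, a change of measure followed by a shift gives
$$
\mathsf E_0[\delta\,\mathsf L_\theta/\mathsf K]=\mathsf E_\theta[\delta/\mathsf K]=\mathsf E_0[\delta\,\mathsf L_{-\theta}/\mathsf K].
$$
Multiply by $\theta$ and integrate. Fubini's theorem applies because the posterior mass of $[j,j+1]$ is at most $(\int_j^{j+1}\mathsf L/\int_0^1\mathsf L)^{1/2}$, whose mean is $O(e^{-|j|/8})$. Truncation extends the result to $\delta\in L^2$. The argument is unchanged if $\delta$ also depends on an independent white noise that is shifted together with $\xi$.

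For equivariant $\Psi$, the function $\Psi-\mathsf E_0\Psi-\Psi_P$ is invariant. Therefore
$$
\mathcal I(\Psi)\ge\operatorname{Var}_{\mathsf P_0}\Psi\ge16\zeta(3).
$$

For the upper bound, we differentiate the risk in the noise level, a device used by Guo et al. (2011). Let $\xi'$ be an independent white noise, and let $\Psi_\varepsilon$ be the Pitman estimator based on $\xi+\sqrt\varepsilon\,\xi'$. By scaling, $\mathsf E_0\Psi_\varepsilon^2=16\zeta(3)(1+\varepsilon)^2$.

Let $b_j$ be the squared norm of the $j$th Wiener chaos component of $\Psi_P$. Since $\Psi_\varepsilon-\Psi_P$ is invariant, orthogonality and Mehler's formula give
$$
16\zeta(3)(2\varepsilon+\varepsilon^2)=\mathsf E_0(\Psi_\varepsilon-\Psi_P)^2\ge\mathsf E_0\operatorname{Var}(\Psi_P\mid\xi+\sqrt\varepsilon\,\xi')=\sum_jb_j\big(1-(1+\varepsilon)^{-j}\big).
$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma gives $\sum_jjb_j\le32\zeta(3)$. Hence $\Psi_P\in\mathbb D$ and $D_*\le\mathcal I(\Psi_P)\le32\zeta(3)$. ∎

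## References

Allaire, G. (1992). Homogenization and two-scale convergence. *SIAM J. Math. Anal.* 23.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34. arXiv:2211.08959.

Brooks, S. P., Giudici, P. and Roberts, G. O. (2003). Efficient construction of reversible jump Markov chain Monte Carlo proposal distributions. *J. R. Stat. Soc. B* 65.

Gagnon, P. (2021). Informed reversible jump algorithms. *Electron. J. Stat.* 15. arXiv:1911.02089.

Gagnon, P., Bédard, M. and Desgagné, A. (2019). Weak convergence and optimal tuning of the reversible jump algorithm. *Math. Comput. Simulation* 161. arXiv:1612.05653.

Gagnon, P. and Doucet, A. (2021). Nonreversible jump algorithms for Bayesian nested model selection. *J. Comput. Graph. Statist.* 30. arXiv:1911.01340.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.

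Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jiao, X., Flouris, T. and Yang, Z. (2026). Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12.

Martinsson, A., Lu, J., Leimkuhler, B. and Vanden-Eijnden, E. (2019). Simulated tempering method in the infinite switch limit with adaptive weight learning. *J. Stat. Mech.* arXiv:1809.05066.

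Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Qin, Q. (2024). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

Roberts, G. O. and Rosenthal, J. S. (2014). Minimising MCMC variance via diffusion limits, with an application to simulated tempering. *Ann. Appl. Probab.* 24.

Rubin, H. and Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.* 23.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

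Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* 127. arXiv:1606.01528.
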